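# A Multiscale Trace Approach to Instance-Optimal Policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy evaluation with function approximation is usually presented as a compromise. Monte Carlo regression converges to the best approximation but is noisy, while temporal-difference (TD) learning can amplify the approximation error by a factor that grows with the horizon. How to weight the multi-step returns in between is a long-standing question. For linear classes we answer it on every instance, up to constants. An estimator that sees only features and rewards along one trajectory matches the best oracle inequality available to estimators that know the transition matrix. Its burn-in does not depend on the number of states. For arbitrary finite classes we obtain a leading constant close to one together with the localized complexity of tabular TD, up to iterated logarithms, without realizability or Bellman completeness. Both estimators use different trace lengths in different directions of the class. We also show that least-squares TD with any scalar weighting of multi-step returns can lose a polynomial factor in the horizon.

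## 1 Introduction

Many reinforcement learning algorithms estimate the value function $V$ of a policy from a trajectory generated by that policy. In large state spaces the estimate is taken from a class $\mathcal F$ that need not contain $V$. The natural guarantee is an oracle inequality

$$\mathbb E\|\hat V-V\|^2\le(1+\eta)\min_{f\in\mathcal F}\|f-V\|^2+\frac{v\,\sigma^2}{T},$$

where $T$ is the trajectory length and $\sigma^2$ bounds the variance of the TD errors. Monte Carlo regression has $\eta\to0$, but $v$ can be large. One-step TD often has a smaller $v$, but $\eta$ can be of the order of the horizon $H=1/(1-\gamma)$. TD($\lambda$) [1] and its least-squares version LSTD($\lambda$) [2] interpolate by mixing $k$-step returns with geometric weights.

The right weights are not understood. Sutton [3] listed the efficiency of bootstrapping among the open questions of the field. Duan and Wainwright [4] describe the choice of look-ahead and weights as long recognized and unresolved, and give an answer in the worst case over classes of problems. We study the question for each individual problem:

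*For a given Markov chain and function class, what is the best possible oracle inequality, and can it be reached without knowing the chain?*

We view a trace as a filter applied to the functions in the class. Different functions decorrelate at different speeds, so they need filters of different lengths. Suitable lengths can be found from the trajectory without looking at the rewards.

*Main contributions:*

- For linear classes, Theorem 5.2 gives a quantity $\mathcal E_\eta$ such that every estimator has $v\ge\mathcal E_\eta$, even if it knows the chain.
- Theorem 5.1 shows that a semidefinite program followed by a linear solve attains $(2\eta,C_\eta\mathcal E_\eta)$ for every $\eta>0$. The constant depends only on $\eta$.
- Theorem 6.1 extends the upper bound to nonlinear classes, by giving each link of a chaining decomposition its own trace length.
- Theorem 7.1 shows that the best scalar weights can lose a factor of order $H^{1/3}$, and the best $\lambda$ a factor of order $H^{1/2}$.

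## 2 Policy Evaluation Basics

Let $(S_t)$ be a stationary, irreducible and aperiodic chain on a finite set, with transition matrix $P$ and stationary law $\mu$. Given the history $\mathcal A_t=\sigma(S_0,R_0,\dots,R_{t-1},S_t)$, the law of $(R_t,S_{t+1})$ depends only on $S_t$. We observe $T=2N$ transitions. For a function $a$ of the state we write $a_t=a(S_t)$.

The symbols $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and adjoints refer to $L^2(\mu)$, while $|\cdot|$ is the Euclidean or operator norm. Operators act on vector-valued functions coordinatewise. The letters $c,C$ denote positive universal constants.

Fix $\gamma\in(0,1)$ and put $B=I-\gamma P$ and $B^{-*}=(B^*)^{-1}$. If $r$ is the mean reward, then $V=B^{-1}r$. The TD errors $\delta_t=R_t+\gamma V_{t+1}-V_t$ satisfy $\mathbb E[\delta_t\mid\mathcal A_t]=0$. We set $\sigma^2=\max_s\mathbb E[\delta_t^2\mid S_t=s]$, assumed finite.

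A linear class is the span of features $\phi=(\phi^1,\dots,\phi^d)^\top$. In the analysis we take them orthonormal; the algorithm accepts any basis. Let $\Pi$ be the projection onto the span and $\varepsilon=\|V-\Pi V\|$. Every $\hat V$ in the span satisfies $\|\hat V-V\|^2=\varepsilon^2+\|\hat V-\Pi V\|^2$.

**Definition 2.1.** An estimator with values in the span is *$(\eta,v)$-accurate* on $(P,\phi)$ if there are events $\mathcal G_T$, determined by the states and with probability tending to one, such that for all sufficiently large $T$ and all reward laws

$$\mathbb E\big[\|\hat V-\Pi V\|^2\mathbf 1_{\mathcal G_T}\big]\le\eta\varepsilon^2+v\sigma^2/T .$$

Our benchmarks are

$$\mathcal E_\eta=\min\Big\{\mathbb E_\mu|g|^2:\ \mathbb E_\mu[(B^*g)\phi^\top]=I,\ \ \mathbb E_\mu[(B^*g)(B^*g)^\top]\preceq(1+\eta)I\Big\}$$

and $\mathcal E_{\rm TD}=\mathbb E_\mu|B^{-1}\phi|^2$. Here $g$ ranges over $\mathbb R^d$-valued functions of the state. We write $\mathcal K_\eta=\min\{\mathcal E_\eta,\mathcal E_{\rm TD}\}$.

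**Remark 2.2.** One has $\mathcal E_\eta\le\mathcal E_0=\mathbb E_\mu|B^{-*}\phi|^2$. Suppose the TD errors have constant conditional variance. Then $\sigma^2\mathcal E_0/T$ is the asymptotic risk of running tabular TD and projecting the result. If the class is closed under the Bellman operator, $\sigma^2\mathcal E_{\rm TD}/T$ is the asymptotic risk of LSTD(0).

## 3 Related Work

The approximation error of TD($\lambda$) was bounded by Tsitsiklis and Van Roy [5] and refined in [6]. We use their contraction and Pythagoras argument. For independent transition pairs in large state spaces, the amplification is unavoidable [7], so trajectories are essential for our results.

The closest works are [4] and [8]. Duan and Wainwright [4] analyze general scalar weights for kernel classes and prove minimax lower bounds. Mou, Pananjady, Wainwright and Bartlett [8] give instance-dependent bounds for TD($\lambda$) and select $\lambda$ using prior knowledge of the approximation error. Further work gives finite-sample bounds for LSTD($\lambda$) [9], tunes $\lambda$ from data [10], or proposes other scalar weights [11, 12]. For tabular problems, the comparison with Monte Carlo is developed in [13, 14]. We are not aware of earlier guarantees under function approximation that compete with all estimators on every chain.

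Several ingredients come from elsewhere. Minimizing variance under a worst-case bias constraint is classical [15, 16], as is reading a least favorable Gaussian prior from a dual program [17]. The function $B^{-*}\phi$ is an expected eligibility trace [18]. Our nonlinear estimator minimizes a maximum of estimated loss differences, as in [19]. Pairwise comparisons of value functions appear in the off-policy literature [20, 21].

We use two regularity parameters. For a finite class, write $\partial\mathcal F=\mathcal F-\mathcal F$.

**Assumption 3.1.**

- *Mixing:* $\max_s\mathrm{TV}(P^t(s,\cdot),\mu)\le2^{-\lfloor t/\tau\rfloor}$ for all $t$, where $\tau\ge1$ is an integer.
- *Norm comparison:* $\|f\|_\infty\le b\|f\|$ for all $f$ in the span (linear classes) or in $\partial\mathcal F-\partial\mathcal F$ (finite classes).

The estimators use none of $\tau,b,\sigma$. The parameters $\tau$ and $b$ enter only through the burn-in

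$$N_0(\zeta,p)=C_0\,\frac{b^2(H+\tau)}{\zeta^2}\,\log^4\!\Big(\frac{2b(H+\tau)}{\zeta}\Big)\log\frac1p,\qquad \zeta,p\in(0,\tfrac12],$$

where $C_0$ is a sufficiently large universal constant.

## 4 Rethinking Eligibility Traces

Let $\hat{\mathbb E}$ denote the average over $t=N,\dots,2N-1$. Given a trace $z_t\in\mathbb R^d$, LSTD returns the element of the span that solves

$$\hat{\mathbb E}\big[z_t(R_t+\gamma\hat V_{t+1}-\hat V_t)\big]=0.\tag{1}$$

Define the *leak* $u_t$ of the trace by

$$z_{t+1}=\gamma z_t+\phi_{t+1}-u_t .\tag{2}$$

Monte Carlo has no leak. Substituting (2) for $\gamma z_t$ gives, for every function $a$,

$$\hat{\mathbb E}[z_t(a_t-\gamma a_{t+1})]=\hat{\mathbb E}[(\phi_{t+1}-u_t)a_{t+1}]+\frac{z_Na_N-z_{2N}a_{2N}}N .\tag{3}$$

Taking $a=V-\hat V$ shows that (1) is a perturbed regression on the true values. The leak causes the bias, and $\hat{\mathbb E}[z_t\delta_t]$ causes the variance. We therefore want a small trace with a small leak.

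There are three difficulties. (i) The right trace length depends on the direction in the class. (ii) It also depends on the unknown chain. (iii) Leaks in different directions may be correlated, so controlling them on a basis is not enough.

We start with one direction. For $n\in[1,H]$ and a two-sided stationary chain, put

$$|f|_n^2=\mathbb E\Big(\frac1n\sum_{k\ge0}(1-1/n)^kf_{-k}\Big)^2 .$$

This defines a seminorm with $|f|_n\le\|f\|$.

**Lemma 4.1 (One direction).** If $y=B^*g$ or $y=Bg$, then $|y|_n^2\le4\|y\|\,\|g\|/n$.

Now let $J=\lceil\log_2H\rceil+1$ and $n_j=\min\{2^j,H\}$ for $0\le j<J$. Define

$$x^j_t[f]=\frac1{n_j}\sum_{k=0}^t(1-1/n_j)^kf_{t-k}.$$

Stack the vectors $x_t^j[\phi]$ into $X_t\in\mathbb R^{dJ}$, whose first block is $\phi_t$. Let $\Gamma$ be the second moment matrix of the stationary version of $X_t$. Put $D=\operatorname{diag}(n_jI_d)$ and $Q=I-D/H$.

A *weighting* is a row $G=(G_0,\dots,G_{J-1})$ of $d\times d$ matrices with $\sum_jG_j=I$. Since

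$$n_jx^j_{t+1}[f]=\gamma n_jx^j_t[f]+f_{t+1}-(1-n_j/H)x_t^j[f],$$

the trace $z_t=GDX_t$ has leak $u_t=GQX_t$. It is a matrix-weighted mixture of $J$ ordinary $\lambda$-traces. For $\eta>0$ set

$$\rho=\sqrt{\frac{\eta}{1+\eta}},\qquad \Delta=\frac{\rho(1-\rho^2)}{100},\qquad\Gamma^+=\Gamma+2\Delta^2I .$$

**Theorem 4.2 (All directions at once).** There is a weighting with

$$GQ\Gamma^+QG^\top\preceq(\rho+4\Delta)^2I,\qquad \operatorname{tr}(GD\Gamma^+DG^\top)\le\mathcal V:=\frac{9\rho^2\,\mathcal K_\eta}{\Delta^4(1+\eta)^2}.$$

*Sketch of proof.* Dualize the matrix constraint. In an eigenbasis of the multiplier, the Lagrangian involves only diagonal entries, which removes difficulty (iii). Lemma 4.1 then supplies a length for each eigenvector. The details are in Appendix B. ∎

## 5 Instance Optimality for Linear Classes

The optimization in Theorem 4.2 involves the chain only through $\Gamma$, which can be estimated from the features.

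**Algorithm 1: Multiscale LSTD** (input $\eta>0$)

1. Compute $\hat\Gamma_1=N^{-1}\sum_{t<N}X_tX_t^\top$. Let $\hat\Sigma$ be its first diagonal block and put $\tilde\Gamma=\hat\Gamma_1+\Delta^2I_J\otimes\hat\Sigma$.
2. Find the weighting that minimizes $\operatorname{tr}(\hat\Sigma^{-1}GD\tilde\Gamma DG^\top)$ subject to $GQ\tilde\Gamma QG^\top\preceq(\rho+5\Delta)^2\hat\Sigma$.
3. Solve (1) with $z_t=GDX_t$.

If $\hat\Sigma$ or the system (1) is singular, return $0$. Step 2 is a semidefinite program of size polynomial in $d$ and $\log H$. The Monte Carlo weighting $G=(0,\dots,0,I)$ is always feasible.

**Theorem 5.1 (Upper bound).** Suppose Assumption 3.1 holds and $N\ge N_0(\Delta^2/4,p)$. There is an event $\mathcal G$, determined by the states and of probability at least $1-p$, such that for every reward law

$$\mathbb E\big[\|\hat V-\Pi V\|^2\mathbf 1_{\mathcal G}\big]\le2\eta\,\varepsilon^2+\frac{C(1+\eta)^5}{\eta}\cdot\frac{\sigma^2\mathcal K_\eta}{T}.$$

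**Theorem 5.2 (Lower bound).** Let $\eta>0$. If an estimator is $(\eta,v)$-accurate on $(P,\phi)$, then $v\ge\mathcal E_\eta$. This holds even if the estimator observes the states and knows $P$.

The proofs are in Appendices C and E. Together they show that whenever any estimator is $(\eta,v)$-accurate on an instance, Algorithm 1 is $(2\eta,\,C(1+\eta)^5v/\eta)$-accurate on that instance.

In particular, any fixed leading constant above one is compatible with the variance of projected tabular TD, up to a constant factor. For Bellman-closed classes the same holds for the variance of LSTD(0). In this second comparison the factor $1/\eta$ is sharp for $1/H\le\eta\le1$.

**Proposition 5.3.** For every $\gamma$ there is an instance with $P\phi=0$, $\mathcal E_{\rm TD}=1$ and $\mathcal E_\eta\ge\min\{H,1/\eta\}/64$ for all $\eta>0$.

## 6 Chaining Analysis: General Function Classes

Let $\mathcal F$ be any finite class with at least two elements, and put $\varepsilon=\min_{f\in\mathcal F}\|f-V\|$. Its span may have dimension $|\mathcal F|$, so Algorithm 1 would need far too many samples. We instead write each difference of two candidates as a short sum and choose a trace length for each summand.

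Let $\xi$ be a standard Gaussian vector in $L^2(\mu)$ and define

$$w(r)=\mathbb E\max_{h\in\partial\mathcal F,\ \|h\|\le r}\langle\xi,B^{-*}h\rangle,\qquad\Psi(A)=\sup_{r\ge0}\{A\,w(r)-r^2\}.$$

With constant noise variance, the error of tabular TD is asymptotically $\sigma B^{-1}\xi/\sqrt T$. Thus $w$ is the localized complexity that governs a least-squares fit of $\mathcal F$ to tabular TD.

For $\eta\in(0,1]$ put $\kappa=c\eta$ with $c$ sufficiently small, $m=\lceil\log_2\log_2(|\mathcal F|^2)\rceil$ and $\alpha=\kappa/m$.

**Algorithm 2: Chained traces** (input $\eta\in(0,1]$)

1. For $l\in\partial\mathcal F-\partial\mathcal F$, let $\hat q_j(l)=N^{-1}\sum_{t<N}x^j_t[l]^2$ and $\tilde q_j(l)=\hat q_j(l)+\alpha^2\hat q_0(l)$. Take the smallest $j$ with
$$(1-n_j/H)^2\tilde q_j(l)\le4\alpha^2\hat q_0(l).$$
Set $z_t^l=n_jx_t^j[l]$ and $\operatorname{cost}(l)=n_j\tilde q_j(l)^{1/2}$.
2. For $0\le k\le\lceil\log_2T\rceil$, put $r_k=2^{-k}\max_{h\in\partial\mathcal F}\hat q_0(h)^{1/2}$ and $\mathcal H_k=\{h\in\partial\mathcal F:\hat q_0(h)\le r_k^2\}$.
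3. For each $k$, consider maps $\pi_0,\dots,\pi_m:\mathcal H_k\to\mathcal H_k$ with $\pi_0=0$, $\pi_m=\mathrm{id}$ and $|\pi_s(\mathcal H_k)|\le2^{2^s}$. Choose them to minimize
$$\max_{h\in\mathcal H_k}\sum_{s=1}^m2^{s/2}\operatorname{cost}(\pi_sh-\pi_{s-1}h).$$
4. For $h\in\partial\mathcal F$, use the largest $k$ with $h\in\mathcal H_k$ and set $z_t[h]=\sum_{s=1}^mz_t^{\pi_sh-\pi_{s-1}h}$.
5. With $\delta^f_t=R_t+\gamma f_{t+1}-f_t$, define $\hat L(f,f')=\hat{\mathbb E}\big[z_t[f'-f](\delta^f_t+\delta^{f'}_t)\big]$. Return $\hat f\in\arg\min_f\max_{f'}\hat L(f,f')$.

**Theorem 6.1 (General classes).** Suppose Assumption 3.1 holds, $N\ge N_0(\alpha^2/4,\,p/|\mathcal F|^4)$, and $\sigma$ is enlarged if necessary so that $\mathbb E[e^{x\delta_t}\mid\mathcal A_t]\le e^{x^2\sigma^2/2}$ for all real $x$. There is an event $\mathcal G$ of probability at least $1-2p$ with

$$\mathbb E\big[\|\hat f-V\|^2\mathbf 1_{\mathcal G}\big]\le(1+\eta)\varepsilon^2+\Psi\Big(\frac{C\sigma m}{\eta^2}\sqrt{\frac{\log((\log T)/p)}{T}}\Big)+\frac{(\operatorname{diam}\mathcal F)^2}{T^2}.$$

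The proof is in Appendix D. The burn-in is logarithmic in $|\mathcal F|$, up to iterated logarithms.

For a subset of a linear class, $w(r)\le r\sqrt{\mathcal E_0}$, which recovers the tabular benchmark. For a general class, let

$$M=\max_{0\ne h\in\partial\mathcal F}\frac{\|B^{-*}(h-\mathbb E_\mu h)\|}{\|h\|}.$$

Splitting off the mean gives $w(r)\le r(H+2M\sqrt{\log|\mathcal F|})$. For fixed $\eta$ and $p$, the statistical term is therefore at most

$$\sigma^2\,\frac{H^2+M^2\log|\mathcal F|}{T}$$

up to constants and iterated logarithms. By (4) below, $M\le\min\{H,7\tau\}$, and $M$ can be of order one on a slowly mixing chain.

## 7 Limits of Scalar Weights

Every convex combination of $k$-step returns corresponds to a trace

$$z_t=\sum_{k=0}^t\gamma^k\lambda_k\phi_{t-k},\qquad1=\lambda_0\ge\lambda_1\ge\dots\ge0 .$$

LSTD($\lambda$) has $\lambda_k=\lambda^k$, and a fixed look-ahead has $\lambda_k\in\{0,1\}$.

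**Theorem 7.1.** For every $\gamma$ there is an instance $(P,\phi)$ with the following property. For every sequence $(\lambda_k)$ as above, if the resulting LSTD estimator is $(\eta,v)$-accurate, then

$$\max\{\eta,\ v/\mathcal E_0\}\ge H^{1/3}/16 .$$

For LSTD($\lambda$) and fixed look-ahead there is an instance on which the bound is $H^{1/2}/16$.

The weights may be chosen with full knowledge of the instance. By Theorem 5.1, Algorithm 1 with input $1/2$ keeps the same maximum below a universal constant. The proof is in Appendix E.

## 8 Conclusion and Future Work

With trace lengths that depend on the direction, the best oracle inequality for linear policy evaluation can be reached up to constants, without learning the chain. The same principle gives near-unit leading constants for nonlinear classes. Our numerical constants are large and have not been optimized.

Several questions remain. (i) Our optimality statement measures noise by the largest conditional variance and does not cover finer, state-dependent variance profiles. (ii) Algorithm 2 is not computationally efficient, and we have no matching lower bound for each nonlinear class. (iii) It would be useful to learn the weighting online, without splitting the trajectory.

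## References

[1] R. Sutton. Learning to predict by the methods of temporal differences. *Machine Learning*, 1988.

[2] J. Boyan. Technical update: Least-squares temporal difference learning. *Machine Learning*, 2002.

[3] R. Sutton. Open theoretical questions in reinforcement learning. *EuroCOLT*, 1999.

[4] Y. Duan, M. Wainwright. Policy evaluation from a single path: Multi-step methods, mixing and mis-specification. arXiv:2211.03899.

[5] J. Tsitsiklis, B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control*, 1997.

[6] H. Yu, D. Bertsekas. Error bounds for approximations from projected linear equations. *Math. Oper. Res.*, 2010.

[7] W. Mou, A. Pananjady, M. Wainwright. Optimal oracle inequalities for projected fixed-point equations, with applications to policy evaluation. *Math. Oper. Res.*, 2023.

[8] W. Mou, A. Pananjady, M. Wainwright, P. Bartlett. Optimal and instance-dependent guarantees for Markovian linear stochastic approximation. arXiv:2112.12770.

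[9] M. Tagorti, B. Scherrer. Rate of convergence and error bounds for LSTD($\lambda$). arXiv:1405.3229.

[10] T. Mann, H. Penedones, S. Mannor, T. Hester. Adaptive lambda least-squares temporal difference learning. arXiv:1612.09465.

[11] G. Konidaris, S. Niekum, P. Thomas. TD$_\gamma$: Re-evaluating complex backups in temporal difference learning. *NeurIPS*, 2011.

[12] B. Daley, M. White, M. Machado. Averaging $n$-step returns reduces variance in reinforcement learning. *ICML*, 2024.

[13] D. Cheikhi, D. Russo. On the statistical benefits of temporal difference learning. *ICML*, 2023.

[14] W. Mou, J. Qian. Temporal difference learning adapts to incomplete coverage: An oracle inequality over subgraphs. arXiv:2411.09731.

[15] D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 1994.

[16] T. Armstrong, M. Kolesár. Sensitivity analysis using approximate moment condition models. *Quantitative Economics*, 2021.

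[17] A. Juditsky, A. Nemirovski. Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Ann. Statist.*, 2018.

[18] H. van Hasselt et al. Expected eligibility traces. *AAAI*, 2021.

[19] J.-Y. Audibert, O. Catoni. Robust linear least squares regression. *Ann. Statist.*, 2011.

[20] T. Xie, N. Jiang. Batch value-function approximation with only realizability. *ICML*, 2021.

[21] L. van der Laan, V. Syrgkanis, N. Kallus. Model selection for off-policy evaluation via Bellman tournaments. arXiv:2610.35748.

[22] J. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 2011.

[23] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.

[24] M. Talagrand. *The Generic Chaining*. Springer, 2005.

## A Preliminary Results

We use three published results.

- **Matrix Freedman inequality [22].** Suppose symmetric $n\times n$ martingale differences have norm at most $U$ and predictable quadratic variation of norm at most $s$. Their sum has norm at least $x$ with probability at most $2n\exp(-x^2/(2s+2Ux/3))$.
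- **Martingales in $\ell_q$ [23].** For $q\ge2$, martingale differences satisfy $\mathbb E|\sum_iM_i|_q^2\le(q-1)\sum_i\mathbb E|M_i|_q^2$.
- **Majorizing measure theorem [24].** A finite set $K$ in a Euclidean space has subsets $K_s$ with $|K_0|=1$, $|K_s|\le2^{2^s}$ and $\max_{a\in K}\sum_{s\ge0}2^{s/2}\operatorname{dist}(a,K_s)\le C\,\mathbb E\max_{a\in K}\langle\xi,a\rangle$.

Write $\hat\Gamma_2=\hat{\mathbb E}[X_tX_t^\top]$.

**Lemma A.1.** If $N\ge N_0(\zeta,p)$, then with probability at least $1-p$ we have $|\hat\Gamma_i-\Gamma|\le\zeta$ for $i=1,2$.

*Proof.* We have $|\phi|\le b$, so $d\le b^2$ and $|X_t|^2\le U:=b^2J$. The diagonal blocks of $\Gamma$ are at most $I$, so $|\Gamma|\le J$. Let $\ell=\log(2b(H+\tau)/\zeta)$. Choose an integer $L\le C(H+\tau)\ell$ such that $U\gamma^L$ and $U2^{-\lfloor L/\tau\rfloor}$ are at most $\zeta/24$.

Extend the chain to negative times. Truncate the stationary version of $X_t$ to lags below $L$, and let $Y_t$ be its outer product. Put $\bar Y_t=\mathbb E[Y_t\mid S_i,\ i\le t-2L]$. Then

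$$|X_tX_t^\top-Y_t|\le2U\gamma^L\ \ (t\ge L),\qquad|\mathbb EY_t-\Gamma|\le2U\gamma^L,\qquad|\bar Y_t-\mathbb EY_t|\le2U2^{-\lfloor L/\tau\rfloor}.$$

These errors total at most $\zeta/4$. The indices $t<L$ add at most $LU/N\le\zeta/4$.

Along each residue class modulo $2L$, the matrices $Y_t-\bar Y_t$ are martingale differences of norm at most $U$. Their conditional second moments are at most $U\bar Y_t\preceq2JUI$. In each half of the trajectory, a class has $k\ge N/(4L)$ terms. By Freedman's inequality, their average has norm above $\zeta/2$ with probability at most $2dJ\exp(-k\zeta^2/(18JU))$. A union bound over the $4L$ sums finishes the proof, since $J\le C\ell$ and $\log(8LdJ)\le C\ell$. ∎

**Lemma A.2.** Let $F$ be a vector-valued function of the state with mean zero. For $q\ge2$ and $N\ge\tau$,

$$\mathbb E\big|\hat{\mathbb E}F_{t+1}\big|_q^2\le\frac{Cq\tau}{N}\,\mathbb E_\mu|F|_q^2 .$$

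*Proof.* The kernel $K_t(s,s')=|P^t(s,s')-\mu(s')|$ has norm at most $2^{1-\lfloor t/\tau\rfloor}$ on $L^\infty$ and at most $2$ on $L^1(\mu)$. By interpolation,

$$\|K_t\|_{L^2\to L^2}\le2^{1-\lfloor t/\tau\rfloor/2}.\tag{4}$$

Hence $\bar F=\sum_{i\ge0}P^{i\tau}F$ satisfies $\mathbb E_\mu|\bar F|_q^2\le49\,\mathbb E_\mu|F|_q^2$. Moreover,

$$F_t=(\bar F_t-\bar F_{t+\tau})+\big(\bar F_{t+\tau}-(P^\tau\bar F)_t\big).$$

Along a residue class modulo $\tau$, the first terms telescope and the second terms are martingale differences. A class has at most $2N/\tau$ terms. By [23], its sum has root mean square $\ell_q$-norm at most $C(qN\,\mathbb E_\mu|F|_q^2/\tau)^{1/2}$. Add the $\tau$ classes and divide by $N$. ∎

## B Construction of the Trace

**Proof of Lemma 4.1.** Let $\beta=1-1/n\le\gamma$. Expanding the square gives

$$|y|_n^2=\frac{1-\beta}{1+\beta}\Big(\|y\|^2+2\sum_{k\ge1}\beta^k\langle y,P^ky\rangle\Big)\le\frac2n\langle y,(I-\beta P)^{-1}y\rangle .$$

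The operator $(I-\beta P)^{-1}B=I-(\gamma-\beta)(I-\beta P)^{-1}P$ has norm at most $1+\frac{\gamma-\beta}{1-\beta}\le2$. This proves the claim for $y=Bg$. The quadratic form is unchanged when $P$ is replaced by $P^*$, which gives the other case. ∎

**Proof of Theorem 4.2.** *Step 1: a length for each direction.* Fix a unit vector $v\in\mathbb R^d$ and let $f=v^\top\phi$.

If $\mathcal K_\eta=\mathcal E_\eta$, take a minimizer $g$ in its definition and set $g_v=v^\top g/(1+\eta)$ and $y=B^*g_v$. Otherwise take $g=B^{-1}\phi$, define $g_v$ in the same way, and set $y=Bg_v$. In both cases

$$\langle y,f\rangle=\frac1{1+\eta},\qquad\|y\|^2\le\frac1{1+\eta},\qquad\text{and so}\qquad\|f-y\|\le\rho .$$

Let $M_v=\|g_v\|$. Since $\|B\|\le2$, we have $M_v\ge\|y\|/2\ge(1-\rho^2)/2\ge\Delta^2$. Lemma 4.1 and the triangle inequality give

$$(|f|_n^2+2\Delta^2)^{1/2}\le\rho+2\sqrt{M_v/n}+2\Delta .$$

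Let $n=n_{j(v)}$ be the smallest grid length that is at least $\min\{M_v/\Delta^2,H\}$. Then $n\le2M_v/\Delta^2$, and either $n=H$ or $n\ge M_v/\Delta^2$. Consequently,

$$(1-n/H)(|f|_n^2+2\Delta^2)^{1/2}\le\rho+4\Delta,\tag{5}$$

$$n(|f|_n^2+2\Delta^2)^{1/2}\le\frac{(2\rho+7\Delta)M_v}{\Delta^2}\le\frac{3\rho M_v}{\Delta^2}.\tag{6}$$

*Step 2: duality.* Minimize $\operatorname{tr}(GD\Gamma^+DG^\top)$ over weightings that satisfy the matrix constraint of the theorem. This program is convex and coercive, and the Monte Carlo weighting is strictly feasible. Its minimum is therefore attained and equals

$$\sup_{W\succeq0}\ \inf_G\ \Big\{\operatorname{tr}(GD\Gamma^+DG^\top)+\operatorname{tr}W\big(GQ\Gamma^+QG^\top-(\rho+4\Delta)^2I\big)\Big\},$$

where the infimum is over all weightings.

Fix $W$ with orthonormal eigenbasis $v_1,\dots,v_d$, and take $G_j=\sum_{i:\,j(v_i)=j}v_iv_i^\top$. Then $G^\top v_i$ equals $v_i$ in block $j(v_i)$ and vanishes elsewhere. Evaluate both traces in this basis. The second is nonpositive by (5). By (6), the first is at most

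$$\frac{9\rho^2}{\Delta^4}\sum_iM_{v_i}^2=\frac{9\rho^2\,\mathbb E_\mu|g|^2}{\Delta^4(1+\eta)^2}=\mathcal V.\qquad∎$$

## C Proof of Theorem 5.1

Step 2 of the algorithm has a unique solution, since $\tilde\Gamma\succ0$. A change of basis $\phi\mapsto A\phi$ maps it to $(AG_jA^{-1})_j$ and leaves $\hat V$ unchanged. So we may use orthonormal features. Let $\zeta=\Delta^2/4$ and let $\mathcal G$ be the event of Lemma A.1. Steps 1 and 2 below take place on $\mathcal G$. Note that $\rho+8\Delta<1$.

*Step 1: the fitted trace.* We have $|\hat\Sigma-I|\le\zeta$, and hence $\hat\Gamma_2\preceq\tilde\Gamma\preceq\Gamma^+$. Since $(\rho+5\Delta)^2(1-\zeta)\ge(\rho+4\Delta)^2$, the weighting of Theorem 4.2 is feasible. The fitted weighting thus satisfies

$$\hat{\mathbb E}[u_tu_t^\top]\preceq GQ\tilde\Gamma QG^\top\preceq(\rho+6\Delta)^2I,\qquad\hat{\mathbb E}|z_t|^2\le\frac{1+\zeta}{1-\zeta}\mathcal V\le2\mathcal V .\tag{7}$$

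As $\tilde\Gamma\succeq\Delta^2I/4$, this also gives $|GQ|\le2/\Delta$ and $|u_t|\le2b\sqrt J/\Delta$. By (2), $|z_t|\le3bH\sqrt J/\Delta$. Let $\Sigma'=\hat{\mathbb E}[\phi_{t+1}\phi_{t+1}^\top]$. The burn-in ensures

$$2b|z_t|/N\le\Delta,\qquad|\Sigma'-I|\le\zeta+b^2/N\le\Delta/2.\tag{8}$$

*Step 2: a pathwise bound.* Write a solution of (1) as $\hat V=\Pi V+\phi^\top\theta$. Put $e=V-\Pi V$, $a=e-\phi^\top\theta$ and

$$\nu=\hat{\mathbb E}[z_t\delta_t],\qquad\omega=\hat{\mathbb E}[\phi_{t+1}e_{t+1}],\qquad\hat\varepsilon^2=\hat{\mathbb E}[e_{t+1}^2].$$

The residual in (1) is $\delta_t+a_t-\gamma a_{t+1}$. By (3),

$$\Sigma'\theta=\nu+\omega-\hat{\mathbb E}[u_ta_{t+1}]+(z_Na_N-z_{2N}a_{2N})/N .$$

Expanding the square and using (8) gives $\hat{\mathbb E}a_{t+1}^2\le\hat\varepsilon^2+((1+\Delta/2)|\theta|+|\omega|)^2$. Thus (7) and Cauchy–Schwarz yield

$$|\hat{\mathbb E}[u_ta_{t+1}]|\le(\rho+6\Delta)\Big(\sqrt{\hat\varepsilon^2+|\theta|^2}+\tfrac\Delta2|\theta|+|\omega|\Big).$$

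The boundary term is at most $\Delta|\theta|+\frac\Delta2(|e_N|+|e_{2N}|)$. With $\rho_1=\rho+8\Delta$ we obtain

$$|\theta|\le\rho_1\sqrt{\hat\varepsilon^2+|\theta|^2}+Y,\qquad Y=|\nu|+2|\omega|+\tfrac\Delta2(|e_N|+|e_{2N}|).$$

The same calculation with $e=0$ and $\nu=0$ shows that every solution of the homogeneous system satisfies $|\theta|\le\rho_1|\theta|$. Hence (1) is nonsingular.

The function $x\mapsto x-\rho_1\sqrt{\hat\varepsilon^2+x^2}$ has slope at least $1-\rho_1$ and vanishes at $\rho_1\hat\varepsilon/\sqrt{1-\rho_1^2}$. Therefore

$$|\theta|\le\frac{\rho_1\hat\varepsilon}{\sqrt{1-\rho_1^2}}+\frac{Y}{1-\rho_1}\le1.2\sqrt\eta\,\hat\varepsilon+2.5(1+\eta)Y .\tag{9}$$

The last step uses $\rho_1\le1.08\rho$ and $2(1-\rho_1)\ge1-\rho_1^2\ge0.84(1-\rho^2)$.

*Step 3: moments.* By stationarity, $\mathbb E\hat\varepsilon^2=\mathbb Ee_t^2=\varepsilon^2$. The function $\phi e$ has mean zero, so Lemma A.2 gives $\mathbb E|\omega|^2\le C\tau b^2\varepsilon^2/N\le\Delta^2\varepsilon^2/4$.

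For $t\ge N$, both $z_t$ and $\chi_t=\mathbf 1\{\sum_{s=N}^t|z_s|^2\le2N\mathcal V\}$ are $\mathcal A_t$-measurable. On $\mathcal G$, $\chi_t=1$ for all $N\le t<2N$. Orthogonality of martingale differences gives

$$\mathbb E[|\nu|^2\mathbf 1_{\mathcal G}]\le\mathbb E\big|\hat{\mathbb E}[\chi_tz_t\delta_t]\big|^2\le2\sigma^2\mathcal V/N .$$

Apply Minkowski's inequality to (9). Since $5(1+\eta)\Delta\le\sqrt\eta/20$,

$$\mathbb E[|\theta|^2\mathbf 1_{\mathcal G}]^{1/2}\le\tfrac54\sqrt\eta\,\varepsilon+2.5(1+\eta)\sigma\sqrt{2\mathcal V/N}.$$

Finally, use $(x+y)^2\le\frac54x^2+5y^2$, $(5/4)^3<2$ and $\mathcal V=C(1+\eta)^3\mathcal K_\eta/\eta$. ∎

## D Proof of Theorem 6.1

Apply Lemma A.1 with $\zeta=\alpha^2/4$ to the single feature $l/\|l\|$, for each nonzero $l\in\partial\mathcal F-\partial\mathcal F$. The intersection $\mathcal G_1$ of these events has probability at least $1-p$. The pathwise bounds below hold on $\mathcal G_1$.

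*Step 1: single links.* Normalize $\|l\|=1$ and let $M_l=\|B^{-*}l\|\ge1/2$. By Lemma 4.1,

$$\hat{\mathbb E}\,x_t^j[l]^2\le\tilde q_j(l)\le4M_l/n_j+2\alpha^2 .$$

Every length $n_j\ge4M_l/\alpha^2$ passes the test in Step 1 of the algorithm, as does $H$. So the selected length is at most $8M_l/\alpha^2$. Let $u^l_t=(1-n_j/H)x_t^j[l]$ be its leak. Undoing the normalization, we get

$$\big(\hat{\mathbb E}(z^l_t)^2\big)^{1/2}\le\operatorname{cost}(l)\le\frac{13\|B^{-*}l\|}\alpha,\qquad\big(\hat{\mathbb E}(u^l_t)^2\big)^{1/2}\le3\alpha\|l\|,\qquad|z^l_t|\le Hb\|l\|.\tag{10}$$

*Step 2: noise.* Every $h\in\mathcal H_k$ has $\|h\|\le2r_k$. Apply the majorizing measure theorem to $K=B^{-*}\mathcal H_k$. We may take $K_m=K$, since $|K|\le2^{2^m}$. We may also take $K_0=\{0\}$, since the term $s=0$ already bounds half the diameter of $K$. Nearest-point maps, the triangle inequality and (10) show that the minimum in Step 3 of the algorithm is at most $Cw(2r_k)/\alpha$.

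Condition on $\mathcal A_N$, which fixes the links and their costs. For each real $x$, the process $\exp\big(x\sum_t z_t^l\delta_t-x^2\sigma^2\sum_t(z_t^l)^2/2\big)$, with sums starting at $N$, is a supermartingale. Together with (10), this gives

$$\mathbb P\Big(\mathcal G_1,\ |\hat{\mathbb E}[z^l_t\delta_t]|>y\sigma\operatorname{cost}(l)/\sqrt N\ \Big|\ \mathcal A_N\Big)\le2e^{-y^2/2}.$$

For each $k$ there are at most $4^{2^s}$ links at level $s$. Take $y=C2^{s/2}\sqrt\Lambda$ with $\Lambda=\log((\log T)/p)$, and apply a union bound over $k$, $s$ and the links. We obtain an event $\mathcal G\subseteq\mathcal G_1$ of probability at least $1-2p$ on which, for every $h\in\partial\mathcal F$,

$$2|\hat{\mathbb E}[z_t[h]\delta_t]|\le\kappa A\,w(2r)\le\kappa\Psi(A)+4\kappa r^2,\qquad A=\frac{C\sigma m}{\kappa^2}\sqrt{\frac\Lambda N}.\tag{11}$$

Here $r=r_k$ is the radius assigned to $h$. It satisfies

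$$\|h\|/2\le r\le4\|h\|+2\operatorname{diam}\mathcal F/T.\tag{12}$$

*Step 3: comparisons with the best function.* Let $f^*$ attain $\varepsilon$ and put $e=V-f^*$. Consider a pair $(f^*,f)$ or $(f,f^*)$, and let $h$ be its second entry minus its first. With $a=2e-(f-f^*)$, its statistic is

$$\hat L=2\hat{\mathbb E}[z_t[h]\delta_t]+\hat{\mathbb E}[z_t[h](a_t-\gamma a_{t+1})].$$

Its target $L=\langle h,a\rangle$ is the squared error of the first entry minus that of the second. Define

$$\omega=\max_{0\ne h\in\partial\mathcal F}\frac{|\hat{\mathbb E}[h_{t+1}e_{t+1}]-\langle h,e\rangle|}{\|h\|},\qquad\tilde\varepsilon^2=\hat{\mathbb E}e_{t+1}^2+e_N^2+e_{2N}^2+\frac{\omega^2}{\kappa^2}.$$

For $q=2+2\log|\mathcal F|$, the $\ell_q$ and $\ell_\infty$ norms on $|\mathcal F|^2$ coordinates differ by a factor of at most $3$. Lemma A.2 gives $\mathbb E\omega^2\le Cq\tau b^2\varepsilon^2/N\le\kappa^2\varepsilon^2$. Hence $\mathbb E\tilde\varepsilon^2\le4\varepsilon^2$.

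The links of $h$ sum to $h$, so (3) holds with $h$ in place of $\phi$ and with $u_t$ the sum of their leaks. Each link has norm at most $4r$. The definition of $\mathcal G_1$, (10) and the burn-in bound the three resulting errors:

$$\begin{aligned}
|\hat{\mathbb E}[h_{t+1}a_{t+1}]-L|&\le2\|h\|\omega+\kappa\|h\|^2,\\
|\hat{\mathbb E}[u_ta_{t+1}]|&\le12\kappa r(2\tilde\varepsilon+2\|h\|),\\
|z_N[h]a_N-z_{2N}[h]a_{2N}|/N&\le\kappa r(|e_N|+|e_{2N}|+\|h\|).
\end{aligned}$$

Their sum is at most $C\kappa(r^2+\tilde\varepsilon^2)$. Combine this with (11), (12) and $\|h\|\le\|V-f\|+\varepsilon$. On $\mathcal G$, for a universal $C_1$ and all such pairs,

$$|\hat L-L|\le C_1\kappa\|V-f\|^2+Y,\qquad Y=C_1\kappa\Big(\varepsilon^2+\tilde\varepsilon^2+\Psi(A)+\frac{(\operatorname{diam}\mathcal F)^2}{T^2}\Big).\tag{13}$$

*Step 4: conclusion.* Choose $c$ so that $C_1\kappa\le1/2$. The definition of $\hat f$ and (13) give

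$$\hat L(\hat f,f^*)\le\max_f\hat L(f^*,f)\le\max_f\big\{\varepsilon^2-(1-C_1\kappa)\|V-f\|^2\big\}+Y=C_1\kappa\varepsilon^2+Y .$$

Applying (13) to $(\hat f,f^*)$ yields

$$(1-C_1\kappa)\|V-\hat f\|^2\le(1+C_1\kappa)\varepsilon^2+2Y .$$

Multiply by $\mathbf 1_{\mathcal G}$ and take expectations. For $\kappa=c\eta$ with $c$ sufficiently small, this is the claim. ∎

## E Lower Bounds

**Proof of Theorem 5.2.** Let $\Phi\theta=\phi^\top\theta$, and let $\mathcal N$ be the orthogonal complement of the span. Identify $g$ with the operator $\mathbf g:f\mapsto\mathbb E_\mu[gf]$. Its squared Hilbert–Schmidt norm is $|\mathbf g|_{\rm HS}^2=\mathbb E_\mu|g|^2$. Let $K_{\mathbf g}$ be the restriction of $\mathbf gB$ to $\mathcal N$.

The constraints defining $\mathcal E_\eta$ are equivalent to $\mathbf gB\Phi=I$ and $K_{\mathbf g}^*K_{\mathbf g}\preceq\eta I$. The choice $g=B^{-*}\phi$ has $K_{\mathbf g}=0$ and is strictly feasible. Convex duality gives

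$$\mathcal E_\eta=\sup_{W\succeq0}\{F(W)-\eta\operatorname{tr}W\},\qquad F(W)=\min_{\mathbf gB\Phi=I}\big\{|\mathbf g|^2_{\rm HS}+\operatorname{tr}(K_{\mathbf g}WK_{\mathbf g}^*)\big\},$$

where $W$ acts on $\mathcal N$.

Fix $W$ and $s>0$. Draw $\theta\sim N(0,sI)$ and, independently, $e\sim N(0,W)$ in $\mathcal N$. Set $V=(\Phi\theta+e)/\sqrt T$, and let $R_t$ be $(BV)(S_t)$ plus independent standard Gaussian noise. Then $\sigma^2\le1+\|V\|_\infty^2$. Averaging Definition 2.1 over this prior gives

$$T\,\mathbb E\big[\|\hat V-\Pi V\|^2\mathbf 1_{\mathcal G_T}\big]\le\eta\operatorname{tr}W+v+o(1).$$

The states are independent of $(\theta,e)$. Given the states, the rewards form a Gaussian linear model for $\Phi\theta+e$ with information operator $B^*O_TB$. Here $O_T$ multiplies by the empirical state frequencies divided by $\mu$. The trace $\beta_s(O_T)$ of the posterior covariance of $\theta$ is continuous in $O_T$ and at most $sd$.

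The left side above is at least $\mathbb E[\beta_s(O_T)\mathbf 1_{\mathcal G_T}]$. This converges to $\beta_s(I)$, because $O_T\to I$ almost surely.

Now $\beta_s(I)$ is the Bayes risk for the observation $B(\Phi\theta+e)+\xi$, with $\xi$ standard Gaussian in $L^2(\mu)$. The posterior mean is linear, so

$$\min_{\mathbf g}\big\{|\mathbf g|_{\rm HS}^2+s|\mathbf gB\Phi-I|_{\rm HS}^2+\operatorname{tr}(K_{\mathbf g}WK_{\mathbf g}^*)\big\}=\beta_s(I)\le\eta\operatorname{tr}W+v .$$

As $s\to\infty$, the minimizers stay bounded and every limit point satisfies $\mathbf gB\Phi=I$. Thus $F(W)-\eta\operatorname{tr}W\le v$. Take the supremum over $W$. ∎

**Proof of Proposition 5.3.** Let $(Y_t)$ be independent uniform signs and $S_t=(Y_t,\dots,Y_{t-\lceil H\rceil})$. Denote the coordinate functions by $y^0,y^1,\dots$ and take $\phi=y^0$. They are orthonormal, with $Py^0=0$ and $Py^k=y^{k-1}$ for $k\ge1$. Hence $\mathcal E_{\rm TD}=1$.

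For a feasible $g$, put $c_k=\langle g,y^k\rangle$. The constraints and Bessel's inequality give $c_0=1$ and $\sum_{k\ge1}(c_k-\gamma c_{k-1})^2\le\eta$. Therefore

$$c_k\ge\gamma^k-\sqrt{k\eta}\ge\tfrac12\qquad\text{for }0\le k\le\min\{H,1/\eta\}/16 .$$

Summing $c_k^2$ over these indices proves the claim. ∎

**Proof of Theorem 7.1.** Let $d=\lceil H^2\rceil+1$ and $q\in(0,1/2]$. The state consists of signs $U,Y^1,\dots,Y^d$ that evolve independently. At each step the $Y^i$ are redrawn uniformly, and $U$ keeps its value with probability $(1+\gamma)/2$. The chain is reversible, with $PU=\gamma U$ and $PY^i=0$. Set

$$\phi^i=Y^i\ \ (i<d),\qquad\phi^d=\sqrt{1-q}\,U+\sqrt q\,Y^d,\qquad e=\sqrt q\,U-\sqrt{1-q}\,Y^d .$$

These functions are orthonormal, and $\mathcal E_0\le d-1+H^2\le2(d-1)$.

The operator $A=\sum_k\gamma^k\lambda_kP^kB$ satisfies $AY^i=Y^i$ and $AU=aU$, where

$$a=(1-\gamma^2)\sum_k\gamma^{2k}\lambda_k\in(0,1].$$

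By the ergodic theorem, the LSTD matrix converges to $(\langle\phi^i,A\phi^j\rangle)_{ij}=\operatorname{diag}(1,\dots,1,(1-q)a+q)$. The right-hand side of the LSTD system converges to $(\langle\phi^i,AV\rangle)_i$.

*Case $a\le q$.* Take $R_t=(Be)(S_t)$, so that $V=e$ and $\varepsilon=1$. Letting $T\to\infty$ in Definition 2.1 and using Fatou's lemma gives

$$\eta\ge\frac{q(1-q)(1-a)^2}{((1-q)a+q)^2}\ge\frac1{32q}.$$

*Case $a>q$.* Take independent standard Gaussian rewards, so that $V=0$ and $\sigma=1$. Given the states, the coefficient vector of $\hat V$ is centered Gaussian. For each of its first $d-1$ coordinates, the conditional variance times the number of transitions used converges to $s=\sum_k\gamma^{2k}\lambda_k^2$. Fatou's lemma gives $v\ge(d-1)s\ge s\mathcal E_0/2$. By Cauchy–Schwarz, $a^2\le(1-\gamma^2)s\le2s/H$. Thus $v/\mathcal E_0\ge q^2H/4$.

The choice $q=H^{-1/3}/2$ proves the first claim.

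If $\lambda_k\in\{0,1\}$ or $\lambda_k=\lambda^k$, then $s\ge\frac12\sum_k\gamma^{2k}\lambda_k\ge aH/4$. In the geometric case this uses $1-\gamma^2\lambda^2\le2(1-\gamma^2\lambda)$. The second case now gives $v/\mathcal E_0\ge qH/8$, and $q=H^{-1/2}/2$ proves the second claim. ∎
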